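# A short consistency proof for learning deterministic probabilistic automata

Claude

*Autonomous unpublished manuscript*

**Abstract** The ALERGIA algorithm builds a probabilistic automaton from observed executions by merging nodes of a prefix tree. Mao et al. (2016) showed that in the large sample limit it identifies deterministic labeled Markov chains, Markov decision processes and continuous-time Markov chains. We give a short proof that treats the three classes together. Instead of analyzing the error probabilities of the tests between pairs of nodes, we bound the probability of a single event: that the statistics at every node are close to their true values. The law of large numbers and a loop invariant complete the proof. We then derive the convergence of the probabilities of temporal logic properties. With one more inequality, the argument also gives almost sure identification in continuous time, which Mao et al. left open.

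**Keywords** Probabilistic automata learning · State merging · Identification in the limit · Probabilistic model checking

## 1 Introduction

Model checking needs a model of the system under study. When only executions of the system are available, one can try to learn the model from them. ALERGIA (Carrasco and Oncina 1994) does this by arranging the executions in a tree and merging nodes that statistical tests cannot tell apart. Its use in verification rests on a consistency theorem: given enough data, the algorithm finds the structure of the generating model. In this paper we give a simple proof of that theorem for probabilistic, reactive and timed models.

### 1.1 Related work

Identification in the limit by state merging was studied by Carrasco and Oncina (1999) and de la Higuera and Thollard (2000) for probabilistic automata, and by Sen et al. (2004) for continuous-time chains. From this line of work we keep the plan of letting the significance level fall faster than the tree grows. We also keep Carrasco and Oncina's reading of the Hoeffding test as the sum of two one-sample bounds.

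The closest work is Mao et al. (2016), whose Theorem 1 is the result proved here. Theirs is the only earlier proof we know that covers all three model classes. It describes merging by transitive closures of relations on an infinite tree, which are analyzed through kernels and critical regions. It then introduces two notions of consistency for two-sample tests and a notion of admissible sampling, proves a general theorem about them, and verifies its hypotheses separately for each test. The later guarantees of Tappler et al. (2019) and Baumgartner and Verwer (2026) concern different algorithms.

Our tools are standard. The loop invariant is of the kind used for the RPNI algorithm (Oncina and García 1992; de la Higuera 2010). Deriving consistency from the simultaneous typicality of all counts is familiar from context tree estimation (Csiszár and Talata 2006). Confidence bounds defined by a rate function, and the peeling argument of our Appendix, can be found in Garivier (2013). A quantitative form of the discrete-time continuity property in Sect. 4.4 is given by Chatterjee (2011).

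### 1.2 Contribution and outline

The simplification comes from never considering the joint distribution of the data at two nodes. We call a sample *typical* if every node, taken alone, obeys a Chernoff bound. On a typical sample neither the Hoeffding test nor the F-test can separate two nodes that belong to the same state, once the significance level is small. This implication is deterministic. All three assertions of the consistency theorem therefore follow from one estimate, namely that an atypical sample has probability $O(N^{\beta-r})$. We need neither the F-distribution nor a theory of consistent tests, and we reason directly about the algorithm as it is executed. The general framework of Mao et al. (their Theorem 4) is neither used nor reproved.

The proof also yields explicit significance levels for timed models, where the original levels depend on the expected size of the prefix tree.

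Sections 2 and 3 recall the models and the algorithm. Sections 4.1–4.3 contain the whole proof of the consistency theorem, and Sect. 4.4 derives its consequences for model checking. Section 5 concludes. The Appendix, which is not needed for these results, proves almost sure convergence in all cases.

## 2 Preliminaries

### 2.1 Stochastic system models

Let $\Sigma^{\rm in}$ and $\Sigma^{\rm out}$ be finite alphabets. We call the elements of $\Sigma=\Sigma^{\rm in}\times\Sigma^{\rm out}$ *letters*, and put $K=|\Sigma|$.

**Definition 1** A *deterministic labeled Markov decision process* (DMDP) $\mathcal M$ has a finite state set $Q$, a start state $q^s$, a labeling $L:Q\to\Sigma^{\rm out}$, and a distribution $\delta(q,\alpha,\cdot)$ on $\Sigma^{\rm out}$ for each state $q$ and input $\alpha$. If $\delta(q,\alpha,\sigma)>0$, then the letter $(\alpha,\sigma)$ leads from $q$ to a unique state, whose label is $\sigma$.

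A *deterministic labeled Markov chain* (DMC) is a DMDP with a single input. A *deterministic labeled continuous-time Markov chain* (DCTMC) is a DMC in which each transition from $q$ is preceded by an independent exponential delay of rate $R(q)>0$.

The *structure* $\widehat{\mathcal M}$ consists of the states, the start state, the labels and the transitions of positive probability. Structures are compared up to renaming of states, and unreachable states are discarded.

A word $w\in\Sigma^*$ is *possible from* $q$ if all its transitions have positive probability. The state it leads to is written $qw$.

**Definition 2** States $q,q'$ are *equivalent*, $q\sim q'$, if for every word $w$ possible from both, $qw$ and $q'w$ have the same label, the same output distributions and, in a DCTMC, the same rate.

This is the form of equivalence used in the proof of Mao et al. (their Definition 14, with state labels). Equivalent states have the same parameters and equivalent successors. The quotient $\mathcal M/{\sim}$ is therefore well defined and has the same observable behavior as $\mathcal M$.

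### 2.2 Specification languages

These are needed only in Sect. 4.4. For a DMDP and a formula $\varphi$ of linear time temporal logic (LTL), $P^{\max}_{\mathcal M}(\varphi)$ and $P^{\min}_{\mathcal M}(\varphi)$ are the supremum and infimum of the probability of $\varphi$ over all schedulers.

For a DCTMC, a *sub-CSL* formula has one of the forms $\Phi$, $\Phi_1\mathsf U_I\Phi_2$, $\Diamond_I\Phi$ or $\Box_I\Phi$, where $\Phi,\Phi_1,\Phi_2$ are propositional and $I$ is a time interval. The formula $\Phi_1\mathsf U_I\Phi_2$ says that $\Phi_2$ holds at some time in $I$ and $\Phi_1$ holds at all earlier times. Further, $\Diamond_I\Phi$ is $\mathit{true}\,\mathsf U_I\Phi$, and $\Box_I\Phi$ is the negation of $\Diamond_I\neg\Phi$. The probability of $\varphi$ is written $P_{\mathcal M}(\varphi)$.

## 3 Learning stochastic models

We recall the algorithm in the version of Mao et al. (2016).

### 3.1 Data representation

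The data are independent strings obtained by *geometric sampling* with a parameter $\lambda\in(0,1)$. A run starts in $q^s$. At each step it stops with probability $\lambda$, and otherwise makes a transition on a uniformly chosen input. The letters and, for a DCTMC, the delays are recorded.

The nodes of the *prefix tree* $T$ are the prefixes of the first $N$ strings, with delays omitted. A node is labeled by its last output, and the root by $L(q^s)$. For $a=(\alpha,\sigma)$, the edge from $v$ to $va$ carries the number $f(v,\alpha,\sigma)$ of strings beginning with $va$. We put $n(v,\alpha)=\sum_\sigma f(v,\alpha,\sigma)$. In the timed case $v$ also stores the delays of these transitions, whose mean is $\hat t(v)$.

### 3.2 ALERGIA

The algorithm modifies a copy $A$ of $T$. Initially only the root is *red*. A node is *blue* if it is not red and is the target of an edge from a red node. While blue nodes exist, the lexicographically least one, $v$, is processed:

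- If some red node is compatible with $v$, then $v$ is merged into the first such node.
- Otherwise $v$ becomes red.

Finally the counts are normalized, and each rate is estimated by the reciprocal of the mean stored delay.

### 3.3 Local compatibility test and merge

Compatibility is always evaluated in the unmodified tree $T$. It depends on a level $\epsilon\in(0,1]$, and we write $\ell=\ln(2/\epsilon)$. Nodes $u,v$ are *compatible* if, for every word $w$ with $uw,vw\in T$, the nodes $uw$ and $vw$ have the same label and pass the following tests. The indices 1 and 2 refer to $uw$ and $vw$.

The *Hoeffding test* is applied for every $(\alpha,\sigma)$. It is passed if $n_1n_2=0$ or

$$\left|\frac{f_1}{n_1}-\frac{f_2}{n_2}\right|<\sqrt{\frac{\ell}{2n_1}}+\sqrt{\frac{\ell}{2n_2}}. \tag{1}$$

In the timed case the *F-test* is applied as well. It is passed if $n_1\le1$, or $n_2\le2$, or

$$\left|\frac{\hat t_1}{\hat t_2}-\mu\right|\le\frac{s}{\sqrt\epsilon},\qquad\text{where}\quad \mu=\frac{n_2}{n_2-1},\quad s=\mu\sqrt{\frac{n_1+n_2-1}{n_1(n_2-2)}}. \tag{2}$$

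To *merge* $v$ into $u$, the edge entering $v$ is redirected to $u$, and $v$ is folded into $u$. To *fold* $y$ into $x$, each edge $y\xrightarrow{a}y'$ is treated as follows. If $x$ has an edge $x\xrightarrow{a}x'$, then the count is added to that edge and $y'$ is folded into $x'$. Otherwise the edge is moved to $x$. The delays stored at $y$ pass to $x$, and $y$ is deleted.

Throughout the algorithm, the non-red nodes form trees hanging from red nodes, and only non-red nodes are deleted.

## 4 Consistency and convergence analysis

Fix a number $\beta\in(0,1)$ with

$$K^{1-\beta}(1-\lambda)^\beta<1. \tag{3}$$

Every $\beta$ sufficiently close to 1 will do, and the choice depends only on $K$ and $\lambda$.

**Theorem 1** *Let $\mathcal M$ be a DMC, DMDP or DCTMC. Let $r>\beta$, and for a DCTMC let also $r<1$. Let $\mathcal M_N$ be the model learned by ALERGIA from the first $N$ geometrically sampled strings at level $\epsilon_N=N^{-r}$. Then*

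$$\lim_{N\to\infty}P\big(\widehat{\mathcal M_N}=\widehat{\mathcal M/{\sim}}\big)=1. \tag{4}$$

*If moreover $r>1+\beta$, then*

$$P\big(\widehat{\mathcal M_N}=\widehat{\mathcal M/{\sim}}\ \text{ for all but finitely many }N\big)=1. \tag{5}$$

This contains the three assertions of Theorem 1 of Mao et al. (2016):

- For DMCs and DMDPs, (5) holds for every $r>2$.
- For DMCs and DMDPs, (4) holds for every $r\ge1$.
- For DCTMCs, (4) holds with levels $1/N\le\epsilon_N\le1/\sqrt N$: take any $r$ with $\max(\beta,\frac12)<r<1$.

Passing to the quotient does not change the distribution of the data, so from now on we assume $\mathcal M=\mathcal M/{\sim}$. A word $v$ is called *possible* if it is possible from $q^s$, and then $q(v)=q^sv$ is its *state*. All nodes of $T$ are possible. Let $W$ be the finite set of possible words of length at most $|Q|$.

### 4.1 State merging

**Lemma 1** *Suppose that $W\subseteq T$, and that any $u,v\in W$ are compatible if and only if $q(u)=q(v)$. Then ALERGIA folds nodes only into nodes with the same state, and it returns the structure $\widehat{\mathcal M}$.*

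*Proof* We show that the loop maintains two properties, both of which hold initially.

(a) For every edge $x\xrightarrow{a}y$ of $A$, the word $xa$ is possible and $q(xa)=q(y)$.

(b) The set of red words is closed under prefixes, and $q$ is injective on it.

By (b), the prefixes of a red word $x$ have distinct states, so $|x|<|Q|$. Hence $x$ started with an edge to every possible word $xa$, and by (a) it has acquired no edge with another letter. An edge of a surviving node changes its target only by being redirected to a red node. Thus the blue node $v$ being processed has the form $xa$ with $x$ red. In particular, $v$ and all red words lie in $W$.

If $v$ becomes red, its state therefore differs from those of the other red nodes, and (b) is preserved. If $v$ is merged into $u$, then $q(u)=q(v)$, so the redirection preserves (a). By (a) and induction, each recursive fold also involves two nodes with the same state, and preserves (a).

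Each iteration decreases the number of non-red nodes. So the loop ends, and then all nodes are red. The map $q$ is injective, preserves labels, and sends the root to $q^s$. As shown above, it matches the edges leaving a red node $x$ with the transitions leaving $q(x)$. Its image is thus closed under transitions, and is all of $Q$. □

### 4.2 Statistical tests

A *site* is a pair $(v,\alpha)$ of a possible word and an input. A string *visits* the site if it begins with $v$ and continues with input $\alpha$. Each visit gives one observation of each of the following *variables* $X$, to which we attach a function $g$:

- for each output $\sigma$, the indicator that the next output is $\sigma$, which has mean $p=\delta(q(v),\alpha,\sigma)$; here $g(x)=2(x-p)^2$ on $\mathbb R$;
- in the timed case, the delay multiplied by $R(q(v))$, which is exponential with mean 1; here $g(x)=x-1-\ln x$ on $(0,\infty)$.

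The strings are i.i.d., and each visits a given site at most once. So the successive observations of a variable are i.i.d., and independent of which strings visit its site. The mean $\bar X_n$ of the first $n$ observations satisfies the usual Chernoff bound

$$P\big(g(\bar X_n)\ge y\big)\le2e^{-ny}\qquad(y>0). \tag{6}$$

To recall why, note that $g(z)=y$ has one solution $z$ on each side of $EX$. Put $\theta=4(z-p)$ for an indicator and $\theta=1-1/z$ for a delay. Hoeffding's (1963) bound $Ee^{\theta(X-p)}\le e^{\theta^2/8}$, respectively the identity $Ee^{\theta X}=1/(1-\theta)$, gives

$$Ee^{\theta(X-z)}\le e^{-y}. \tag{7}$$

If $g(\bar X_n)\ge y$, then $\theta(\bar X_n-z)\ge0$ for one of the two solutions. Markov's inequality for $e^{n\theta(\bar X_n-z)}$ now gives (6).

**Definition 3** The sample is *$\epsilon$-typical* if $n\,g(\bar X_n)<\ell$ for every variable of every visited site, where $n$ is the number of visits to that site.

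**Lemma 2** *The first $N$ strings visit $O(N^\beta)$ sites in expectation, and they fail to be $\epsilon$-typical with probability $O(\epsilon N^\beta)$.*

*Proof* There are at most $K^d$ sites $(v,\alpha)$ with $|v|=d-1$. A string visits at most one of them, and does so with probability $(1-\lambda)^d$. By (3), the expected number of visited sites is at most

$$\sum_{d\ge1}\min\{K^d,\,N(1-\lambda)^d\}\le N^\beta\sum_{d\ge1}\big(K^{1-\beta}(1-\lambda)^\beta\big)^d=O(N^\beta).$$

A site has at most $K+1$ variables. Given that it has $n\ge1$ visits, each of them violates Definition 3 with probability at most $2e^{-\ell}=\epsilon$, by (6). Summing over the sites proves the second claim. □

**Lemma 3** *There is an absolute constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and the sample is $\epsilon$-typical, then any two nodes of $T$ with the same state are compatible.*

*Proof* If $q(u)=q(v)$, then $q(uw)=q(vw)$. So it suffices to check (1) and (2) for two nodes with the same state. Typicality says that $|f_i/n_i-p|<\sqrt{\ell/(2n_i)}$ for $i=1,2$, with the same $p$. This gives (1).

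For (2) we may assume $n_1\ge2$, $n_2\ge3$ and $\ell\ge1$. Since $s^2\ge\frac1{n_1}+\frac1{n_2-2}$, each of $n_1^{-1/2}$, $n_2^{-1/2}$ and $\mu-1$ is at most $s$. Let $x_i=R\,\hat t_i$, where $R$ is the common rate, so that $g(x_i)<\ell/n_i$.

From $\ln x\le2(\sqrt x-1)$ we get $g(x)\ge(\sqrt x-1)^2$, and hence

$$|x_i-1|\le2\sqrt{\ell/n_i}+\ell/n_i\le3\ell s.$$

From $-1-\ln x_2<g(x_2)<\ell/3$ we get $1/x_2<e^{1+\ell/3}$. Therefore

$$\left|\frac{\hat t_1}{\hat t_2}-\mu\right|\le\frac{|x_1-x_2|}{x_2}+(\mu-1)\le\big(6\ell e^{1+\ell/3}+1\big)\,s.$$

For large $\ell$ the factor in parentheses is smaller than $e^{\ell/2}/\sqrt2=1/\sqrt\epsilon$. □

### 4.3 Proof of Theorem 1

For each pair $u,v\in W$ with $q(u)\ne q(v)$, use Definition 2 to fix a word $w$ such that $uw$ and $vw$ are possible and their states differ in the label, an output probability or the rate.

These choices involve only finitely many words. By the strong law of large numbers, almost surely all of them, and all words of $W$, eventually belong to $T$. Moreover, their counts $n$ grow linearly in $N$, and their empirical frequencies and mean delays converge to the true values.

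If the labels of $uw$ and $vw$ differ, then $u,v$ are incompatible. If an output probability differs, the left side of (1) has a positive limit, while the right side is $O(\sqrt{\ln N/N})$. If the rates differ, the left side of (2) has a positive limit because $\mu\to1$, while the right side is $O(N^{(r-1)/2})$ with $r<1$. So almost surely, for all large $N$,

$$W\subseteq T,\ \text{ and words of $W$ with different states are incompatible.} \tag{8}$$

In particular, the probability of (8) tends to 1.

By Lemmas 1 and 3, for large $N$ the learned structure is correct whenever (8) holds and the sample is $\epsilon_N$-typical. By Lemma 2, typicality fails with probability $O(N^{\beta-r})$. This tends to zero, which proves (4). If $r>1+\beta$ it is summable, and the Borel–Cantelli lemma gives (5). □

### 4.4 Convergence of property probabilities

The next statement contains Theorems 2 and 3 of Mao et al. (2016). For LTL we use the same reduction to reachability as they do.

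**Theorem 2** *In the setting of Theorem 1, if $\mathcal M$ is a DCTMC and $\varphi$ is a sub-CSL formula, then $P_{\mathcal M_N}(\varphi)\to P_{\mathcal M}(\varphi)$. If $\mathcal M$ is a DMC or DMDP and $\varphi$ is an LTL formula, then $P^{\max}_{\mathcal M_N}(\varphi)\to P^{\max}_{\mathcal M}(\varphi)$ and $P^{\min}_{\mathcal M_N}(\varphi)\to P^{\min}_{\mathcal M}(\varphi)$. The convergence is in probability, and it is almost sure if $r>1+\beta$.*

*Proof* Whenever Lemma 1 applies, the parameters learned for a state $q$ are computed from the pooled data of all nodes with state $q$. Let $c\in(0,\infty)$ be the expected number of times a string takes input $\alpha$ in $q$. The expected number of its $(\alpha,\sigma)$-transitions from $q$ is $c\,\delta(q,\alpha,\sigma)$, and in the timed case its expected total delay in $q$ is $c/R(q)$. By the strong law, the pooled estimates converge almost surely to the true parameters. In view of Sect. 4.3, it remains to show that the property probabilities are continuous in the parameters when the structure is fixed.

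Consider a finite Markov chain, timed or not, with a fixed transition graph. Call an event $B$ *finitely decided* if almost every path has a finite prefix whose continuations in the graph all lie in $B$ or all lie outside $B$. Let $B_k$ be the event that the first $k$ steps force $B$. If the parameters of laws $P_j$ converge to those of $P$, then the densities of the first $k$ steps converge pointwise, and $P_j(B_k)\to P(B_k)$ by Scheffé's lemma. For finitely decided $B$ this gives $\liminf_jP_j(B)\ge\sup_kP(B_k)=P(B)$. The same holds for the complement, so $P_j(B)\to P(B)$.

Reaching a set of states is finitely decided, since almost every path enters either the set or a state from which the set is unreachable. Propositional formulas are decided at the start. For bounded $I$, the formula $\Phi_1\mathsf U_I\Phi_2$ is decided once time $\sup I$ has passed. For unbounded $I$, almost every path enters, after time $\inf I$, a state that satisfies $\Phi_2$ or from which no such state is reachable. The formula is decided when that state is left. This settles sub-CSL.

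For LTL we use the following standard fact (Baier and Katoen 2008, Sect. 10.6). In the product of $\mathcal M$ with a deterministic Rabin automaton for $\varphi$, the value $P^{\max}_{\mathcal M}(\varphi)$ is the maximum, over the memoryless deterministic schedulers, of the probability of reaching the union of the accepting end components. This target set and the finite set of schedulers depend only on $\widehat{\mathcal M}$ and $\varphi$. So $P^{\max}(\varphi)$ is a maximum of finitely many continuous functions of the parameters. Finally, $P^{\min}(\varphi)=1-P^{\max}(\neg\varphi)$. □

## 5 Conclusion

The consistency of ALERGIA for probabilistic, reactive and timed models reduces to three facts. A Chernoff bound holds at all nodes at once, and this prevents false rejections. The law of large numbers at finitely many nodes prevents false merges. Correct decisions on short words force the correct output. The results are asymptotic: we have not tried to obtain useful sample sizes, and the constant $\epsilon_0$ provided by the proof of Lemma 3 is very small.

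## Appendix: Almost sure convergence

After their Theorem 1, Mao et al. (2016) ask whether almost sure convergence holds for DCTMCs with the F-test. Since typicality concerns one i.i.d. sequence at a time, we can answer this by replacing Markov's inequality in (6) with a maximal inequality.

**Theorem 3** *The almost sure conclusions of Theorems 1 and 2 hold without the condition $r>1+\beta$. In particular, they hold for DCTMCs when $\beta<r<1$, and for DMCs and DMDPs when $r\ge1$.*

*Proof* By Sects. 4.3 and 4.4, it suffices to show that almost surely the sample is $\epsilon_N$-typical for all large $N$.

Ville's (1939) inequality states that a nonnegative supermartingale starting at 1 ever reaches a level $c$ with probability at most $1/c$. By (7), it applies to $\exp\big(n\theta(\bar X_n-z)+ny\big)$. Hence, for all real $n_0,y>0$,

$$P\big(g(\bar X_n)\ge y\text{ for some }n\ge n_0\big)\le2e^{-n_0y}. \tag{9}$$

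Choose $\rho>1$ with $r/\rho>\beta$, and let $k\ge1$. Suppose that typicality fails for some $N\in[2^k,2^{k+1})$. Then some site visited by the first $2^{k+1}$ strings has a variable with $n\,g(\bar X_n)\ge rk\ln2$ for some $n<2^{k+1}$. This $n$ lies in one of $O(k)$ intervals $[\rho^j,\rho^{j+1})$, and then $g(\bar X_n)\ge\rho^{-j-1}rk\ln2$.

For a given variable and interval, (9) with $n_0=\rho^j$ bounds the probability of this event by $2\cdot2^{-rk/\rho}$. The event is independent of which strings visit the site. By the first part of Lemma 2, typicality therefore fails somewhere in $[2^k,2^{k+1})$ with probability $O\big(k\,2^{(\beta-r/\rho)k}\big)$. This is summable in $k$, and the Borel–Cantelli lemma completes the proof. □

## References

Baier, C., & Katoen, J.-P. (2008). *Principles of model checking*. MIT Press.

Baumgartner, R., & Verwer, S. (2026). PAC learning PDFA from data streams. arXiv:2604.02244.

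Carrasco, R. C., & Oncina, J. (1994). Learning stochastic regular grammars by means of a state merging method. In *Proceedings of ICGI 1994*, pp. 139–152.

Carrasco, R. C., & Oncina, J. (1999). Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO Theoretical Informatics and Applications*, *33*(1), 1–19.

Chatterjee, K. (2011). Robustness of structurally equivalent concurrent parity games. arXiv:1107.2009.

Csiszár, I., & Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Transactions on Information Theory*, *52*(3), 1007–1016.

de la Higuera, C. (2010). *Grammatical inference: Learning automata and grammars*. Cambridge University Press.

de la Higuera, C., & Thollard, F. (2000). Identification in the limit with probability one of stochastic deterministic finite automata. In *Proceedings of ICGI 2000*, pp. 141–156.

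Garivier, A. (2013). Informational confidence bounds for self-normalized averages and applications. arXiv:1309.3376.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Mao, H., Chen, Y., Jaeger, M., Nielsen, T. D., Larsen, K. G., & Nielsen, B. (2016). Learning deterministic probabilistic automata from a model checking perspective. *Machine Learning*, *105*(2), 255–299.

Oncina, J., & García, P. (1992). Inferring regular languages in polynomial updated time. In *Pattern recognition and image analysis*, pp. 49–61. World Scientific.

Sen, K., Viswanathan, M., & Agha, G. (2004). Learning continuous time Markov chains from sample executions. In *Proceedings of QEST 2004*, pp. 146–155.

Tappler, M., Aichernig, B. K., Bacci, G., Eichlseder, M., & Larsen, K. G. (2019). L\*-based learning of Markov decision processes (extended version). arXiv:1906.12239.

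Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
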